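# Distributed Inexact Newton Method with Optimal Order of Convergence per Communication Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a distributed method can converge per communication round when its messages are of limited size. The local costs are strongly convex functions of $n$ variables with Lipschitz Hessians, and local computation and message encoding are unrestricted. For every tree network and every order of convergence up to that of Newton's method, we determine the necessary and sufficient message size exactly. The answer is the same for consensus optimization and for personalized optimization. Count a number as having as many digits as are correct in the current iterate. Then two nodes need exactly $n(n+5)/8$ numbers per message to converge quadratically. With one vector per message and $n\ge3$, their optimal order is $(\sqrt{2n+3}+1)/(\sqrt{2n+3}-1)$. These rates are attained by a method termed DINAP (Distributed Inexact Newton method with Ascending Precision). The lower bound rests on an integral inequality that compares what two nodes know about the solution.

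## 1 Introduction

Let each of the $N$ nodes of a connected network hold a private cost $f_i:\mathbb R^n\to\mathbb R$. We study the problems

$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)+\frac1{2\beta}\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2,\tag{1}$$

$$\min_x\ \sum_{i=1}^N f_i(x),\tag{2}$$

where $\mathcal E$ is the edge set and $\beta,w_{ij}>0$. They are known as personalized optimization and consensus optimization, respectively.

We begin with the available second order methods. Network Newton [2] exchanges vectors and converges linearly. The method DAN [3] converges quadratically, but floods the network with local Hessians. Jakovetić, Krejić and Malaspina [1] proposed DINAS, which exchanges only vectors and scalars. On (1), it converges quadratically in Hessian evaluations and linearly in communication rounds. On (2), it converges without a proven rate. These authors observe that the faster known methods pay $O(n^2)$ communication for Hessians. This raises two questions. Is that price necessary, and what is the best rate that smaller messages allow?

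Several methods lie between the two extremes. Compressed Hessian updates give superlinear convergence [4, 5]. The Newton method of Alimisis, Davies and Alistarh [6] quantizes gradients and Hessians relative to their previous values, and it is the closest predecessor of our algorithm. Classical secant and Jacobian-reuse schemes reach order $1+\Theta(\log n/n)$ per derivative vector [7].

The known lower bounds do not answer the two questions. Some count total bits [8, 9, 10] or smooth real-valued messages [11], regardless of the number of rounds. Others count rounds, but restrict the vectors that a node may form [12, 13, 14]. For unrestricted methods, Arjevani and Shamir [12] prove an $\Omega(n^2)$ bit bound for a single round. To our knowledge, no sharp relation between rounds, message size and accuracy has been established.

**Contributions.** We find this relation. Put $\nu=n(n+1)/2$. Suppose that the network is a tree of diameter $D$, and that each edge carries $m_t$ bits in each direction during the first $t$ rounds. Define

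$$n\phi_t+\nu(\phi_t-\phi_{t-D})=m_{t-D+1},\qquad \phi_t=0\ \text{ for }t<D.\tag{3}$$

Up to a logarithmic term per $D$ rounds, no method obtains more than $\phi_t$ correct binary digits in $t$ rounds, even on well-conditioned quadratics (Theorem 5.1). DINAP matches this bound at high precision. The first term of (3) pays for the gradient. The second pays for knowing every Hessian entry to as many digits as the iterate gains while information crosses the network.

To speak of an order of convergence, one must say what a transmitted number is. A real number of unlimited precision can hold a whole Hessian, while numbers of fixed length exclude superlinear convergence. We let a number have as many digits as are correct in the current iterate. Then order $q\in(1,2^{1/D}]$ is attainable if and only if a message holds at least

$$s_D(q)=q^{D-1}\big(1-q^{-1}\big)\Big[n+\nu\big(1-q^{-D}\big)\Big]\tag{4}$$

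numbers (Theorems 6.1 and 7.1). The endpoint $2^{1/D}$ corresponds to one Newton step per crossing. The threshold does not depend on the condition number or on $\beta$.

Thus quadratic convergence does require messages comparable in size to a Hessian. Vector messages nevertheless allow order about $1+\sqrt{2/(Dn)}$. For fixed bandwidth, we also obtain the exact high-precision rate on quadratics and the round complexity up to logarithmic factors.

Section 2 describes the model. Sections 3 and 4 present and analyze DINAP, and Section 5 proves the lower bound. Sections 6 and 7 derive the optimal rates for (2) and (1). Section 8 concludes.

## 2 Model and preliminaries

Norms are Euclidean or spectral, and $\log$ has base 2.

**Assumption A1.** The network is undirected and connected, with $N\ge2$ nodes and diameter $D$.

**Assumption A2.** Each $f_i$ is twice continuously differentiable, with
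$$\mu I\preceq\nabla^2f_i(x)\preceq MI,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L\|x-y\|.$$
The solution $x^*$ of (2), or each block $x_i^*$ of the solution of (1), has norm at most 1.

We assume $\kappa=M/\mu\ge2$. Rescaling all costs does not change the class of problems, so we take $\mu=1$ in the upper bounds.

**Assumption A3.** Rounds are synchronous. In round $t$, each node sends $B_t$ bits to each neighbor and then reports an estimate of its solution. Messages and estimates are arbitrary measurable functions of the node's entire cost function and of the messages it has already received. The network and the problem constants are known to all nodes.

Methods are deterministic unless randomization is mentioned. A method has *accuracy* $\ell$ after round $t$ if, on every instance, all estimates are then within $2^{-\ell}$ of their targets.

**Definition 2.1.** A method attains *order* $q>1$ with *width* $s$ if it has accuracies $\ell_t$ such that
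$$\liminf_{t\to\infty}\ell_t^{1/t}\ge q,\qquad \limsup_{t\to\infty}B_t/\ell_t\le s.$$

With $\theta=\nu/(n+\nu)=(n+1)/(n+3)$ and $m_t=0$ for $t\le0$, the solution of (3) is

$$\phi_t=\frac1{n+\nu}\sum_{j\ge0}\theta^j\,m_{t+1-(j+1)D}.\tag{5}$$

A *packet* is a list of residues modulo prescribed powers of two.

**Lemma 2.1.** On a tree, all nodes can learn the sum of their packets in $D$ rounds, sending one packet over each directed edge. A new summation can start in every round. With $B$ bits per message, packets of $P$ bits can be summed in at most $D+P/B$ rounds.

*Proof.* For a directed edge $(i,j)$, let $e_{ij}\in[1,D]$ be the largest distance from $j$ to a node on the side of $i$. In round $e_{ij}$, node $i$ sends the sum of its own packet and those received from its neighbors $k\ne j$. These have arrived because $e_{ki}<e_{ij}$. Summations started in different rounds never use a directed edge at the same time. For the last claim, cut the packets into pieces of $B$ bits, send the least significant digits first, and store the carries. ∎

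## 3 Algorithm DINAP: Consensus optimization

The nodes solve a rounded Newton system. Its leading digits can be predicted from the previous iteration, so only the new digits are transmitted. Quantization relative to a prediction is used in [6], and modular arithmetic is used for this purpose in [15]. The additional ingredient here is the allocation of digits between gradient and Hessian.

Fix an integer lag $d\ge1$ and a radius $\varepsilon_0\le1$. Choose a nondecreasing real sequence $h_t$, with $h_t=0$ for $t<d$, and put
$$p_t=0\ \ (t<d),\qquad p_t=p_{t-d}+h_t\ \ (t\ge d),\qquad \varepsilon_t=\varepsilon_02^{-p_t}.$$
Here $h_t$ counts digits of the Hessian and $p_t$ counts digits of the iterate. By induction, $p_t$ is nondecreasing. We require

$$4L\varepsilon_{t-d}\le2^{-h_t}\qquad(t\ge d).\tag{6}$$

This is automatic for quadratic costs. In general, it holds if $8L\varepsilon_0\le1$ and $h_t\le p_{t-d}+1$. Let $\omega=\log(Nn\kappa)+6$.

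**Algorithm 3.1 (DINAP).** All nodes hold $x^0=\dots=x^{d-1}$ and $H^{d-1}=0$. Iteration $t\ge d$ is as follows.

1. If $t=d$ or $h_t>h_{t-1}$, node $i$ obtains $H_i^t$ by rounding the entries of $\nabla^2f_i(x^{t-d})$ to multiples of $\xi_t=2^{-h_t}/(8n)$. Otherwise $H_i^t=H_i^{t-1}$ and $H^t=H^{t-1}$, and steps 3 and 4 concern only the vectors.
2. Node $i$ obtains $c_i^t$ by rounding $\nabla f_i(x^{t-d})-H_i^tx^{t-d}$ to multiples of $\zeta_t=\varepsilon_t/(4\sqrt n)$.
3. The nodes sum the upper triangles of $H_i^t/\xi_t$ modulo $2^{\lfloor h_t-h_{t-1}+\omega\rfloor}$, and the vectors $c_i^t/\zeta_t$ modulo $2^{\lfloor p_t-p_{t-1}+\omega\rfloor}$.
4. Each node recovers $H^t=\frac1N\sum_iH_i^t$ as the matrix consistent with these residues that is entrywise nearest to $H^{t-1}$. It recovers $c^t=\frac1N\sum_ic_i^t$ as the consistent vector nearest to $-H^tx^{t-1}$.
5. Each node sets $x^t=-(H^t)^{-1}c^t$.

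The packet of iteration $t$ has at most

$$n(p_t-p_{t-1})+\nu(h_t-h_{t-1})+(n+\nu)\omega\tag{7}$$

bits. The term $\nu\omega$ is absent when the Hessian is not refreshed.

On a tree we use two modes. In the *sequential* mode, $d=1$ and each summation finishes before the next begins. In the *pipelined* mode, $d=D$ and the summation of iteration $t$ occupies rounds $t-D+1,\dots,t$. One iteration then finishes in every round.

## 4 Convergence analysis of DINAP

**Theorem 4.1.** Let A2 and (6) hold, and let $\|x^0-x^*\|\le\varepsilon_0$. Then step 4 always recovers the true averages, and $\|x^t-x^*\|\le\varepsilon_t$ for all $t$.

*Proof.* We use induction on $t$. Rounding changes a Hessian by at most $2^{-h_t}/16$ and a vector by at most $\varepsilon_t/8$. By (6),
$$\|H_i^t-\nabla^2f_i(x^*)\|\le\tfrac5{16}2^{-h_t},\qquad \tfrac{15}{16}I\preceq H_i^t\preceq\big(\kappa+\tfrac1{16}\big)I.$$
These bounds persist when the Hessian is not refreshed. Taylor expansion at $x^*$ gives
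$$\|H_i^tx^*+c_i^t-\nabla f_i(x^*)\|\le\tfrac5{16}2^{-h_t}\varepsilon_{t-d}+\tfrac L2\varepsilon_{t-d}^2+\tfrac18\varepsilon_t\le\tfrac9{16}\varepsilon_t.$$
Averaging yields $\|H^tx^*+c^t\|\le\frac9{16}\varepsilon_t$. Hence $-(H^t)^{-1}c^t$ is within $\varepsilon_t$ of $x^*$.

The same bounds give, also for $t=d$,
$$\|H^t-H^{t-1}\|\le2\kappa\,2^{-h_{t-1}},\qquad\|c^t+H^tx^{t-1}\|\le2\kappa\varepsilon_{t-1}.$$
The integer sums therefore differ from their predictions by at most $16Nn\kappa\,2^{h_t-h_{t-1}}$ and $8N\sqrt n\,\kappa\,2^{p_t-p_{t-1}}$. Each is less than half the corresponding modulus, so the recovery is correct. ∎

A starting point is supplied by the gradient method.

**Lemma 4.1.** A common point within $\varepsilon_0$ of $x^*$ can be found with $\lceil2\kappa\ln(1/\varepsilon_0)\rceil$ summations of packets of at most $n\omega$ bits.

*Proof.* Start at $0$. Given $\|x-x^*\|\le\varepsilon$, round the local gradients to multiples of $\varepsilon/\sqrt n$. The integer sums are bounded by $2N\sqrt n\,\kappa$, so residues of $\lfloor\omega\rfloor$ bits determine them. The resulting average $g$ has error at most $\varepsilon/2$. Thus $\|x-g/\kappa-x^*\|\le(1-\frac1{2\kappa})\varepsilon$. ∎

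## 5 A lower bound for arbitrary distributed methods

In this section the network need not be a tree. Label two nodes at distance $D$ as $1$ and $N$. Let $m_t$ bound the number of bits that each of them sends in rounds $1,\dots,t$, and define $\phi_t$ by (3). On a tree these nodes are leaves, so $m_t=B_1+\dots+B_t$.

**Theorem 5.1.** Let A1–A3 hold, and allow randomization. Suppose that, on every quadratic instance of (2), the estimate of node $N$ after round $t$ is within $2^{-\ell}$ of $x^*$ with probability at least $P$. Then, with $k=\lfloor t/D\rfloor$ and $\rho=1/(8nN)$,

$$P^2(\ell-1)\le\phi_t+4(k+1)\log\frac{4(k+1)(1+\phi_t)}\rho.\tag{8}$$

As in round lower bounds for pointer chasing [16], we use the product structure of transcripts. The main step shows that node $N$ can know the solution much better than node 1 only if it has learned many digits of the Hessian of node 1.

### 5.1 The random instance

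Let $0<\rho\le1/(8n)$. Let $\mathcal C$ be the set of pairs $(U,u)$, consisting of a symmetric matrix and a vector, with all entries in $(-\rho,\rho)$. Draw $\mathsf U=(U,u)$ and $\mathsf V=(V,v)$ independently and uniformly from $\mathcal C$, and put

$$x(\mathsf U,\mathsf V)=-(I+U+V)^{-1}(u+v).\tag{9}$$

The spectrum of $I+U+V$ lies in $[3/4,5/4]$. The point (9) lies in the ball $\mathcal B$ of radius $1/3$ about the origin.

To realize (9), take $\rho=1/(8nN)$ and give every node the cost $\frac12\|x\|^2$. Add $N(\frac12x^\top Ux+u^\top x)$ at node 1 and $N(\frac12x^\top Vx+v^\top x)$ at node $N$. After multiplication by $3\mu/2$, these costs satisfy A2.

Let $Y$ be a random variable describing what a node knows. Let $x_0,\dots,x_n$ be conditionally independent copies of (9) given $Y$, and define
$$\delta_i(Y)=-\mathbb E\log\operatorname{dist}\big(x_i,\operatorname{aff}(x_0,\dots,x_{i-1})\big),\qquad
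\Psi(Y)=\frac1\nu\sum_{i=1}^n(n-i+1)\,\delta_i(Y).$$
The quantity $\Psi(Y)$ is a weighted count of the digits of the solution that $Y$ determines.

**Lemma 5.1.** The following statements hold.

(i) $0\le\delta_1(Y)\le\Psi(Y)\le\frac1n\sum_i\delta_i(Y)$.

(ii) If a function of $Y$ is within $2^{-\ell}$ of (9) with probability at least $P$, then $P^2(\ell-1)\le\Psi(Y)$.

(iii) $\Psi(\mathsf U)=\Psi(\mathsf V)\le2\log(1/\rho)$.

*Proof.* All distances are less than 1. By exchangeability, $x_i$ may be replaced by $x_n$ in the definition of $\delta_i$, so $\delta_i$ is nondecreasing in $i$. The weights in $\Psi$ decrease and sum to one. This proves (i).

In (ii), both $x_0$ and $x_1$ are within $2^{-\ell}$ of the estimate with probability at least $P^2$, by Jensen's inequality. Hence $\delta_1\ge P^2(\ell-1)$.

For (iii), fix $\mathsf V$ and $U$. The signed distance from (9) to a fixed hyperplane is an affine function of $u$, and one of its coefficients has magnitude at least $4/(5\sqrt n)$. The distance is therefore at most $r$ with probability at most $5\sqrt n\,r/(4\rho)$. Integration gives $\delta_n(\mathsf V)\le\log(4\sqrt n/\rho)\le2\log(1/\rho)$. The equality follows by symmetry. ∎

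### 5.2 Comparing the knowledge of two nodes

Put $j_0=n$ and $j_i=n-i+1$ for $i\ge1$, so that $j_0+\dots+j_n=n+\nu$.

**Lemma 5.2.** Fix $\gamma\in(0,1)$, elements $\mathsf V_0,\dots,\mathsf V_n\in\mathcal C$, and points $z_{il}\in\mathcal B$ for $0\le i\le n$, $0\le l<n$. Define
$$\chi_i(x)=\mathbf 1_{\mathcal B}(x)\prod_{l=1}^{j_i}\operatorname{dist}\big(x,\operatorname{aff}(z_{i0},\dots,z_{i,l-1})\big)^{\gamma-1}.$$
For $\mathsf U\in\mathcal C$, let $x_i=x(\mathsf U,\mathsf V_i)$ and $r_i=\operatorname{dist}(x_i,\operatorname{aff}(x_0,\dots,x_{i-1}))$. With the convention $0\cdot\infty=0$, put
$$Z(\mathsf U)=\chi_0(x_0)\prod_{i=1}^nr_i^{j_i}\chi_i(x_i).$$
Then the mean of $Z$ over $\mathcal C$ is at most $(2/(\gamma\rho))^{n+\nu}$.

*Proof.* We give symmetric matrices the Frobenius metric, and integrate over affine subspaces with the induced measure.

*Step 1.* For every affine subspace $\mathcal S\subseteq\mathbb R^n$ of dimension $j_i$,

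$$\int_{\mathcal S}\chi_i\le(2/\gamma)^{j_i}.\tag{10}$$

Indeed, project the points $z_{il}$ orthogonally onto $\mathcal S$. For $x\in\mathcal S$, this does not increase the distances in $\chi_i(x)$. Choose orthonormal coordinates on $\mathcal S$ such that the projection of $z_{i0}$ is the origin and that of $z_{il}$ lies in the span of the first $l$ axes. The $l$th distance is then at least the absolute value of the $l$th coordinate of $x$. On $\mathcal S\cap\mathcal B$, all coordinates lie in $[-1,1]$. Now (10) follows from $\int_{-1}^1|a|^{\gamma-1}da=2/\gamma$.

*Step 2.* Change variables from $(U,u)$ to $(U,x_0)$. The Jacobian factor is $\det(I+U+V_0)\le2^n$. Enlarge the domain to $x_0\in\mathcal B$ and $\|U\|<1/8$. For fixed $x_0$, the differences $y_i=x_i-x_0$ satisfy
$$(I+U+V_i)y_i=k_i,\qquad k_i=(V_0-V_i)x_0+v_0-v_i.$$
The vectors $k_i$ do not depend on $U$.

*Step 3.* Keep $x_0$ fixed. For prescribed linearly independent values of $y_1,\dots,y_{i-1}$, let
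$$\mathcal F_i=\{U:\ \|U\|<1/8,\ \ (I+U+V_l)y_l=k_l\ \text{ for }1\le l<i\}.$$
We prove by downward induction that

$$\int_{\mathcal F_i}\prod_{l=i}^nr_l^{j_l}\chi_l(x_l)\le(4/\gamma)^{j_i+\dots+j_n}.\tag{11}$$

For $i=n+1$, the set has at most one point and the claim holds.

Let $i\le n$, $j=j_i$, and suppose $\mathcal F_i$ is nonempty. Let the columns of $Q\in\mathbb R^{n\times j}$ be an orthonormal basis of $\{y_1,\dots,y_{i-1}\}^\perp$. Then $\mathcal F_i$ is relatively open in an affine space whose directions are $QSQ^\top$, with $S$ symmetric of order $j$. Also $r_i=\|Q^\top y_i\|$.

By symmetry of $I+U+V_i$, the vector $y_i$ satisfies
$$\big\langle k_l+(V_i-V_l)y_l,\ y_i\big\rangle=\langle y_l,k_i\rangle,\qquad 1\le l<i.$$
These equations do not involve $U$. They are independent, because their coefficient vectors equal $(I+U+V_i)y_l$. Thus $U\mapsto y_i$ maps $\mathcal F_i$ into a fixed affine space $\mathcal S$ of dimension $j$. Its derivative is
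$$S\longmapsto-(I+U+V_i)^{-1}Q\,S\,Q^\top y_i.$$

The map $S\mapsto SQ^\top y_i$ has one singular value $r_i$ and $j-1$ singular values $r_i/\sqrt2$. The singular values of $(I+U+V_i)^{-1}Q$ are at least $4/5$. Hence the product $J$ of the $j$ singular values of the derivative is at least $(r_i/2)^j$.

For measurable $g\ge0$, the coarea formula [17] states that $\int gJ$ equals the integral, over $y\in\mathcal S$, of the integral of $g$ on the fibre above $y$. We apply it on the open set where $r_i>0$, whose fibres are sets $\mathcal F_{i+1}$. The left side of (11) is then at most
$$2^j\int_{\mathcal S}\chi_i(x_0+y)\bigg[\int_{\mathcal F_{i+1}}\prod_{l>i}r_l^{j_l}\chi_l(x_l)\bigg]dy.$$
The induction hypothesis and (10) give (11).

Finally, use (11) with $i=1$, and integrate over $x_0$ using (10). This gives $\int_{\mathcal C}Z\le(4/\gamma)^{n+\nu}$. The volume of $\mathcal C$ is at least $(2\rho)^{n+\nu}$. ∎

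**Lemma 5.3.** Let $\Pi$ be a function of $(\mathsf U,\mathsf V)$ with finitely many values, each taken on a product set. Suppose that its conditional Shannon entropy satisfies $H(\Pi\mid\mathsf V)\le m$. Then, for every $\gamma\in(0,1)$,

$$(1-\gamma)(n+\nu)\,\Psi(\mathsf V,\Pi)\le\nu\,\Psi(\mathsf U,\Pi)+m+(n+\nu)\log\frac2{\gamma\rho}.\tag{12}$$

*Proof.* We may assume that $\Psi(\mathsf U,\Pi)<\infty$. Write the level sets as $\mathcal C_\pi\times\mathcal C'_\pi$, and let $a_\pi$ be the probability of $\mathcal C_\pi$. For $\mathsf V\in\mathcal C'_\pi$ we have $\Pr(\Pi=\pi\mid\mathsf V)=a_\pi$. Therefore
$$\mathbb E\log(1/a_\Pi)=H(\Pi\mid\mathsf V)\le m.$$

Draw $\Pi$. Given $\Pi$, draw $\mathsf U,\mathsf U_0,\dots,\mathsf U_{n-1}$ uniformly from $\mathcal C_\Pi$ and $\mathsf V_0,\dots,\mathsf V_n$ uniformly from $\mathcal C'_\Pi$, all independently. Form $Z(\mathsf U)$ with $z_{il}=x(\mathsf U_l,\mathsf V_i)$.

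Conditioned on everything except $\mathsf U$, the mean of $Z$ is at most $a_\Pi^{-1}(2/(\gamma\rho))^{n+\nu}$, by Lemma 5.2. Jensen's inequality gives
$$\mathbb E\log Z\le m+(n+\nu)\log\frac2{\gamma\rho}.$$

The points $x_0,\dots,x_n$ are conditionally independent copies of the solution given $(\mathsf U,\Pi)$. For each $i$, the points $z_{i0},\dots,z_{i,n-1},x_i$ are such copies given $(\mathsf V_i,\Pi)$. Consequently
$$\mathbb E\log Z=-\nu\Psi(\mathsf U,\Pi)+(1-\gamma)\sum_{i=0}^n\sum_{l=1}^{j_i}\delta_l(\mathsf V,\Pi).$$
This expectation is well defined, since the first term is finite and the others are nonnegative. The double sum equals $\sum_l\delta_l(\mathsf V,\Pi)+\nu\Psi(\mathsf V,\Pi)$. By Lemma 5.1(i), it is at least $(n+\nu)\Psi(\mathsf V,\Pi)$. ∎

### 5.3 Proof of Theorem 5.1

Fix the randomness of the method so that it succeeds with probability at least $P$ on the random instance. Let $\alpha_\tau$ and $\alpha'_\tau$ collect the messages sent in round $\tau$ by nodes 1 and $N$. All other costs are fixed, and information travels one edge per round. The states of these two nodes after round $\tau$ are therefore functions of
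$$Y_\tau=(\mathsf U,\alpha'_{\le\tau-D+1}),\qquad Y'_\tau=(\mathsf V,\alpha_{\le\tau-D+1}),$$
respectively. In particular, $Y_{\tau-1}$ determines $\alpha_{\le\tau}$, and $Y'_{\tau-1}$ determines $\alpha'_{\le\tau}$.

For $\tau\ge D$, take $\Pi=(\alpha_{\le\tau-D+1},\alpha'_{\le\tau-2D+1})$. By induction on rounds, $\Pi$ has a prescribed value exactly when each node produces its prescribed messages in response to those of the other. Its level sets are thus product sets, and $H(\Pi\mid\mathsf V)\le m_{\tau-D+1}$. Moreover, $(\mathsf V,\Pi)$ carries the same information as $Y'_\tau$, and $(\mathsf U,\Pi)$ the same as $Y_{\tau-D}$.

Let $\psi_\tau=\max\{\Psi(Y_\tau),\Psi(Y'_\tau)\}$. Lemma 5.3, used also with the nodes interchanged, gives
$$(1-\gamma)\psi_\tau\le\theta\psi_{\tau-D}+\frac{m_{\tau-D+1}}{n+\nu}+\log\frac2{\gamma\rho}.$$
For $\tau<D$, Lemma 5.1(iii) applies. Iterating $k$ times and using (5),
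$$\psi_t\le(1-\gamma)^{-k}\Big[\phi_t+2\log\frac1\rho+k\log\frac2{\gamma\rho}\Big].$$
Choose $\gamma^{-1}=2(k+1)(1+\phi_t)$. Then $(1-\gamma)^{-k}\le1+1/(1+\phi_t)$, so $\psi_t$ is at most the right side of (8). Lemma 5.1(ii) completes the proof. ∎

**Remark 5.1.** If $m_t\le n^2$, then (5) gives $\phi_t\le2k$. Until about one bit per Hessian entry has been sent, any method therefore gains on average only $O(\log(Nnt))$ digits per crossing of the network.

## 6 Optimal rates: Consensus optimization

**Theorem 6.1.** Let A1–A3 hold on a tree. A method for (2) that attains order $q>1$ with width $s$ must have $s\ge s_D(q)$, even if the costs are quadratic. For $1<q\le2^{1/D}$, DINAP attains order $q$ with width $s_D(q)$.

*Proof.* For sufficiency, use Lemma 4.1 to reach a radius with $8L\varepsilon_0\le1$. This takes a fixed number of rounds, after which we restart the count. Run the pipelined mode with
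$$p_t=\max\{0,\ q^{t-D+1}-1\}.$$
This sequence is convex, so $h_t=p_t-p_{t-D}$ is nondecreasing. Since $q^D\le2$, we have $h_t\le p_{t-D}+1$. Theorem 4.1 gives accuracy $p_t$ after round $t$. By (7), packet $t$ has at most
$$(1-q^{-1})\big[n+\nu(1-q^{-D})\big]p_t+O(1)$$
bits. The packets travelling in round $t$ have index at most $t+D-1$. Hence $B_t=s_D(q)p_t+O(1)$ suffices.

For necessity, suppose that $s<s_D(q)$. Choose $1<\bar q<q$ and $\bar s$ with $s<\bar s<s_D(\bar q)$. Since $\ell_t\bar q^{-t}\to\infty$, there are infinitely many $t$ at which this sequence is at least all its earlier values. For these $t$,
$$B_\tau\le\bar s\,\ell_t\,\bar q^{\,\tau-t}+O(1)\qquad(\tau\le t).$$
Summing the geometric series in $m_\tau$ and in (5) gives $\phi_t\le\ell_t\bar s/s_D(\bar q)+O(t)$. Theorem 5.1 with $P=1$ yields
$$\Big(1-\frac{\bar s}{s_D(\bar q)}\Big)\ell_t=O\big(t\log(t\ell_t)\big).$$
This is impossible, because $\ell_t$ grows at least exponentially. ∎

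The necessity proof also covers randomized methods whose success probability at round $t$ tends to one uniformly over instances. Evaluating and inverting (4) gives the following.

**Corollary 6.1.** For two nodes, the least width for quadratic convergence is $n(n+5)/8$. For $n\ge3$, the largest order attainable with width $n$ is
$$\frac{\sqrt{2n+3}+1}{\sqrt{2n+3}-1}.$$
On a fixed tree, the largest order with width $n$ is $1+(1+o(1))\sqrt{2/(Dn)}$ as $n\to\infty$.

**Remark 6.1.** On a general network of maximum degree $\Delta$, the same proof gives $s\ge s_D(q)/\Delta$. DINAP can run on a spanning tree of diameter at most $2D$. The optimal order with vector messages is therefore $1+\Theta(n^{-1/2})$ on every fixed network.

We turn to constant bandwidth $B_t=B$. Taking differences in (3) gives

$$\phi_R=B\,\Gamma_R,\qquad \Gamma_R=\frac1n\sum_{t=1}^R\Big(1-\theta^{\lfloor t/D\rfloor}\Big)\le\frac{2R^2}{Dn^2}.\tag{13}$$

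**Theorem 6.2.** On a tree, let $\ell^*(R,B)$ be the best accuracy attainable in $R$ rounds on quadratic instances of (2). If $B\ge(n+\nu)\omega$, then
$$\big(B-(n+\nu)\omega\big)\Gamma_R\le\ell^*(R,B)\le B\,\Gamma_R+O\big((R/D+1)\log(NnRB)\big).$$
In particular, $\ell^*(R,B)/B\to\Gamma_R$ as $B\to\infty$, for every $n$ and $R$.

*Proof.* The upper estimate is Theorem 5.1. For the lower one, use the pipelined mode with $x^0=0$, $\varepsilon_0=1$ and $p_t=(B-(n+\nu)\omega)\Gamma_t$. The increments of $p_t$ are nondecreasing, so $h_t$ is nondecreasing. By (3), the packet bound (7) equals $B$. ∎

The next result also covers moderate precision and nonquadratic costs. Put
$$\mathcal R=D+\frac{n\ell}B+\min\Big\{D\ell,\ n\sqrt{D\ell/B}\Big\},\qquad h=\min\Big\{\ell,\ \frac{\sqrt{D\ell B}}n\Big\},\qquad\Lambda=\log(Nn\ell).$$

**Theorem 6.3.** Let A1–A3 hold on a tree, with $\kappa$ and $L/\mu$ fixed. Let $\ell\ge C\log(Nn)$ for a sufficiently large constant $C$. The least number $R$ of rounds needed for accuracy $\ell$ in (2) satisfies
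$$\Omega(\mathcal R/\Lambda)\le R\le O(\Lambda\mathcal R).$$
If $h\ge\Lambda^2$, then $\Omega(\mathcal R)\le R\le O(\mathcal R+D\log\ell)$. The lower bounds also hold for randomized methods with success probability $2/3$.

*Proof.* Inequality (8) and the assumption on $\ell$ exclude $k=0$, so $R\ge D$. If $\phi_R\ge\ell/5$, then (13) gives $R=\Omega(n\sqrt{D\ell/B})$. Otherwise (8) gives $R=\Omega(D\ell/\Lambda)$. When $h\ge\Lambda$, the second bound implies the first.

Next, fix $\mathsf V$ and the randomness. The estimate of the leaf $N$ takes at most $2^{RB}$ values, and (9) has density at most $\rho^{-n}$. Hence $2/3\le2^{RB}(2^{1-\ell}/\rho)^n$, which gives $R=\Omega(n\ell/B)$. This proves the lower bounds.

If $h<1$, Lemmas 2.1 and 4.1 give $R=O(\ell(D+n\omega/B))=O(\Lambda\mathcal R)$.

If $h\ge1$, spend $O(D+n\omega/B)$ rounds on the start-up, and run the sequential mode with $h_t=\min\{2^{t-1},h\}$. Then $h_t\le p_{t-1}+1$, and $K=O(\ell/h+\log(2h))$ iterations suffice. The Hessian is refreshed $O(\log(2h))$ times. By (7) and Lemma 2.1, the number of rounds is
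$$O\Big(DK+\frac{n\ell+n\omega K+n^2h+n^2\omega\log(2h)}B\Big).$$
Both $D\ell/h$ and $n^2h/B$ are $O(\mathcal R)$. The terms containing $\omega$ contribute $O(\Lambda\mathcal R)$ in general, and $O(\mathcal R)$ when $h\ge\Lambda^2$. ∎

For example, let a message be one vector at the target precision, so that $B=n\ell$. If $D\le n$ and $\Lambda^2\sqrt{n/D}\le\ell\le2^{\sqrt{n/D}}$, the round complexity is $\Theta(\sqrt{Dn})$. Sending a single Hessian at that precision would already take more than $n/2$ rounds.

## 7 Optimal rates: Personalized optimization

**Theorem 7.1.** Let A1–A3 hold on a tree, and fix any $\beta>0$ and positive weights $w_{ij}$. For problem (1), order $q>1$ requires width at least $s_D(q)$. This width suffices when $q\le2^{1/D}$.

*Proof of necessity.* Give all nodes other than 1 and $N$ the cost $\frac{3\mu}4\|x\|^2$, and minimize over their variables. Schur complements preserve diagonal dominance and nonpositive off-diagonal entries. The reduced objective is therefore
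$$g_1(x_1)+g_N(x_N)+\tfrac\sigma4\|x_1-x_N\|^2,$$
where $g_i-f_i$ is a fixed nonnegative multiple of $\|x\|^2$. Connectivity gives $\sigma>0$.

The midpoint $z^*=(x_1^*+x_N^*)/2$ minimizes $\tilde g_1+\tilde g_N$, where
$$\tilde g_i(z)=\min_x\big\{g_i(x)+\tfrac\sigma2\|x-z\|^2\big\}.$$
If $\nabla g_i(x)=Hx+c$, then $\nabla\tilde g_i(z)=\sigma(H+\sigma I)^{-1}(Hz+c)$. For $H\succ0$, this correspondence between coefficients is a homeomorphism onto an open set.

The choice $f_i=\frac{3\mu}4\|x\|^2$ gives $\nabla\tilde g_i(z)=\lambda_iz$ with $\lambda_i>0$. Hence, for sufficiently small $\rho$, we can choose quadratics $f_1$ and $f_N$, depending on $\mathsf U$ and $\mathsf V$ respectively, such that A2 holds and
$$\nabla\tilde g_1(z)=\lambda_1z+(\lambda_1+\lambda_N)(Uz+u),\qquad\nabla\tilde g_N(z)=\lambda_Nz+(\lambda_1+\lambda_N)(Vz+v).$$
Then $z^*$ is the point (9). Since $z^*=x_N^*+\nabla g_N(x_N^*)/\sigma$, node $N$ can convert its estimate into one of $z^*$ at the loss of $O(1)$ digits. Section 5.3 applies with this $\rho$, and so does the necessity proof of Theorem 6.1.

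*Proof of sufficiency.* We replace summation by elimination along the tree, as in min-sum message passing [18]. The timing is that of Lemma 2.1, and the sequences $p_t,h_t$ are those of Theorem 6.1. Put
$$\sigma_{ij}=w_{ij}/\beta,\qquad a_{ij}=\sigma_{ij}(x_j^*-x_i^*),\qquad\eta=\frac{\min\{1,\min\sigma_{ij}\}}{8N}.$$
The optimality conditions read $\nabla f_j(x_j^*)+\sum_ia_{ij}=0$, with the sum over the neighbors of $j$.

Choose $\varepsilon_0$ with $2L\varepsilon_0\le\eta$. We maintain that, after iteration $t$, each node knows its own solution block and those of its neighbors to within $\varepsilon_t$. A fixed number of gradient steps with sufficiently fine rounding establishes this initially.

In iteration $t$, node $i$ sends an affine map $T_{ij}$ to each neighbor $j$. Let $G_i$ be the linearization of $\nabla f_i$ at $x_i^{t-D}$. Before rounding, the map is $T_{ij}(y)=\sigma_{ij}(y-x)$, where $x$ solves

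$$G_i(x)+\sum_{k\ne j}T_{ki}(x)=\sigma_{ij}(y-x).\tag{14}$$

Let $\hat x_j$ be the estimate of $x_j^*$ held by node $i$ from iteration $t-D$. Node $i$ rounds the slope of $T_{ij}$ to a matrix $K$ on the grid $\eta2^{-h_t}/n$. As intercept it uses $T_{ij}(\hat x_j)-K\hat x_j$, rounded to the grid $\eta\varepsilon_t/\sqrt n$.

We compare these maps with the ideal ones, obtained by linearizing at the solution and omitting all rounding. The ideal $T_{ij}$ has slope between $0$ and $\sigma_{ij}I$, and value $a_{ij}$ at $x_j^*$. Measure slope errors in units of $2^{-h_t}$, and value errors at the solution in units of $\varepsilon_t$. Each linearization and each rounding contributes at most $\eta$ to either error.

Elimination does not increase these errors. Indeed, suppose that the left side of (14) has slope $S\succeq0$ and value error $r$. Then $T_{ij}$ has slope $\sigma_{ij}I-\sigma_{ij}^2(S+\sigma_{ij}I)^{-1}$, which is 1-Lipschitz in $S$. Its value error is $\sigma_{ij}(S+\sigma_{ij}I)^{-1}r$. By induction along the tree, all accumulated errors are at most $2N\eta$, and every such $S$ satisfies $S\succeq\frac34I$.

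Node $j$ takes $x_j^t$ to be the zero of $G_j+\sum_iT_{ij}$, which is within $\varepsilon_t/3$ of $x_j^*$. It estimates $x_i^*$ by $x_j^t-T_{ij}(x_j^t)/\sigma_{ij}$, with error at most $(\frac54\cdot\frac13+\frac14)\varepsilon_t<\varepsilon_t$. The invariant is preserved.

It remains to count bits. The slopes of two consecutive maps on an edge differ by $O(2^{-h_{t-1}})$. Their values at $x_j^{t-D}$, a point that the receiver already knows, differ by
$$O\big(\varepsilon_{t-1}+2^{-h_{t-1}}\varepsilon_{t-D}\big)=O(\varepsilon_{t-1}).$$
For the first map, the same bounds hold relative to the zero map. The receiver can therefore recover the slope and then the intercept from residues, as in step 4 of DINAP. This takes $n(p_t-p_{t-1})+\nu(h_t-h_{t-1})+O(1)$ bits, with a constant independent of $t$. The width is $s_D(q)$, as in Theorem 6.1. ∎

## 8 Conclusions

On tree networks, including the star with a central server, formula (4) gives the exact communication price of every order of convergence up to Newton's, for both problems studied in [1]. Messages of $\Theta(n^2)$ numbers are necessary for Newton's order, whatever the nodes compute and however they encode it. Vector messages still allow order $1+\Theta(n^{-1/2})$ on every fixed network for consensus optimization, independently of the condition number.

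The constants are exact in the high-precision limit. At moderate precision, our bounds leave logarithmic gaps and do not determine the dependence on the condition number. The exact threshold on networks with cycles remains open. Finally, DINAP uses known problem constants and dense local linear solves, so its optimality concerns communication only.
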